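# Empirical Estimates under Value-at-Risk Constraints: Rates and Limit Laws at Almost Every Level

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the empirical optimal value of a stochastic program with Value-at-Risk constraints whose objective depends nonlinearly on the probability measure. The sample is independent, the decision set is compact, the losses are Hölder continuous in the decision, and the objective is Lipschitz. For almost every feasible choice of thresholds and confidence levels, the error has order $N^{-1/2}$ if the envelope of the objective has finite variance, and order $N^{-(1-1/\nu)}$ if it has a tail of order $\nu\in(1,2)$. No convexity, constraint qualification or density is assumed, and the empirical probabilities in the constraints need not converge uniformly. We also find the limit distribution, under a differentiability condition and, for $\nu<2$, a domain of attraction condition. For separable losses we bound the size of the set of exceptional levels and show that the bound is sharp.

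**Keywords** Stochastic optimization, nonlinear dependence, Value-at-Risk, heavy tails, empirical estimates, limit distribution

**JEL classification** C44

**AMS classification** 90C15

## 1. Introduction

Let $\xi$ be a random vector in $R^s$, defined on a complete probability space $(\Omega,\mathcal S,P)$, with distribution function $F$ and law $P_F$. Let $X\subset R^n$ be nonempty and compact. Let $\bar g_0(x,z,y)$ and $L_1(x,z),\dots,L_m(x,z)$ be real Borel functions, and let $h(x,z)$ be a Borel function with values in $R^{m_1}$. Put

$$f(x)=\mathsf E_F\,\bar g_0(x,\xi,\mathsf E_Fh(x,\xi)),\qquad p_i(x,t)=P_F\{z:L_i(x,z)\le t\}.$$

For $\alpha_i\in(0,1)$, the constraint $VaR_{\alpha_i}(L_i(x,\xi))\le u_i$ is equivalent to $p_i(x,u_i)\ge\alpha_i$. We consider the problem

$$\varphi=\inf\{f(x):x\in X_F(u,\alpha)\},\qquad X_F(u,\alpha)=\{x\in X:p_i(x,u_i)\ge\alpha_i,\ i=1,\dots,m\}.\tag{1}$$

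Three examples indicate its scope.

(i) With $h(x,z)=x^\top z$, the functions $\bar g_0=-x^\top z+(x^\top z-y)^2$ and $\bar g_0=-x^\top z+|x^\top z-y|$ give the mean–variance and mean–absolute deviation portfolio objectives. The loss $-x^\top z$ gives the usual portfolio VaR constraint. A maximum of several losses gives a joint probability constraint.

(ii) We call the losses *separable* if $m=s$ and $L_i(x,z)=g_i(x)-z_i$. The constraints then read $g_i(x)-u_i\le k_{F_i}(\alpha_i)$, where $k_{F_i}(a)=\sup\{t:P\{\xi_i\ge t\}\ge a\}$.

(iii) Let $\xi$ be uniform on $[0,1]$, $X=[-1,1]\times[0,1]$, and $L(x,z)=x_1+x_2^2\sin(z/x_2)$, with value $x_1$ at $x_2=0$. This loss is Lipschitz in $x$. Take $x_1=u\in[-1,1]$. By Kronecker's theorem, almost every finite sample admits arbitrarily small $x_2$ for which all the sines are negative. The empirical probability of $\{L\le u\}$ is then $1$, while the true one is close to $1/2$. So even a Lipschitz loss can violate the uniform law of large numbers at a whole interval of thresholds.

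Replacing $F$ in (1) by the empirical distribution function $F^N$ gives an objective $f_N$ and the estimate

$$\varphi_N=\inf\{f_N(x):x\in X_{F^N}(u,\alpha)\},\qquad\inf\emptyset=+\infty.\tag{2}$$

Our starting point is Theorem 4 of Kaňková (2013); see also Kaňková and Houda (2015). It assumes separable convex losses, Lipschitz $\bar g_0$ and $h$, densities bounded below near the quantiles, strict feasibility, and moments of order $r>2$. It concludes that $N^\beta|\varphi_N-\varphi|\to0$ in probability for exponents $\beta<1/2-1/r$.

The exponent $1/2$ is known in other settings. For a deterministic feasible set, see Ermoliev and Norkin (2013) and Dentcheva et al. (2017) on composite objectives, and Nguyen et al. (2026) on discontinuous Vapnik–Chervonenkis classes. Shapiro (1991) found the limit law for convex expectation constraints under the Slater condition. Oliveira and Thompson (2023) treat heavy tails and metrically regular expectation constraints, but exclude probability constraints.

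For probability constraints, the stability theory of Römisch and Schultz (1991) and Henrion and Römisch (2004) combines a regularity condition with a uniform distance between probabilities. In example (iii) that distance does not tend to zero. Tian and Royset (2025) obtain rates for a relaxed problem under metric subregularity and a Minkowski content condition. Closest to our setting, Luedtke and Ahmed (2008) handle Lipschitz losses by shifting the level and the threshold. Their covering argument leads to shifts of order $(N^{-1}\log N)^{1/2}$.

We show that regularity and uniform convergence can both be dispensed with at almost every $(u,\alpha)$, and that no logarithm is lost. The results are as follows.

- For Hölder losses and a Lipschitz objective (B.1 and B.2 below), Theorem 1 gives the rate $N^{-(1-1/\nu)}$, $\nu\in(1,2]$, at almost every feasible $(u,\alpha)$.
- Theorem 2 gives the limit law under the further assumptions B.3 and A.2.
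- Theorems 3 and 4 describe the exceptional levels for separable losses.
- Corollary 1 gives, at every level satisfying Kaňková's regularity conditions, the rate $N^{-1/2}$ under a finite variance, and also covers $\nu<2$.

The main idea concerns a nearly optimal decision whose loss has much probability just above the threshold. Such a decision makes the empirical constraint fluctuate strongly. It also makes the optimal value nearly flat in the corresponding level. At almost every point this flatness persists at all smaller scales, and it outweighs the fluctuation.

**Remark 1.** Several ingredients are borrowed. Shifting the parameters follows Luedtke and Ahmed (2008), and chaining with brackets follows Ossiander (1987). Regularity at almost every right-hand side goes back to Spingarn and Rockafellar (1979) for smooth programs; Cho and Russell (2024) use perturbations for inference in linear programs. Identifying the gradients of touching value functions is the envelope argument of Milgrom and Segal (2002).

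We do not use Proposition 2 of Kaňková (2013), which bounds the error through the marginal distributions. That bound cannot hold in general for $s\ge2$, since equal marginals do not determine $\mathsf E_F|\xi_1-\xi_2|$.

## 2. Some definitions and auxiliary assertions

Write $\mathbf 1=(1,\dots,1)$, $e_i$ for the coordinate vectors, and $B(b,r)=\{b':\|b'-b\|_\infty\le r\}$. Put

$$\mu(x)=\mathsf E_Fh(x,\xi),\qquad G(x,y)=\mathsf E_F\bar g_0(x,\xi,y).$$

We use the following assumptions.

**B.1** There are $q\in(0,1]$ and a function $K_L$ with $\mathsf E_FK_L(\xi)^q<\infty$ such that, for all $i$, $z$ and $x,x'\in X$,
$$|L_i(x,z)-L_i(x',z)|\le K_L(z)\|x-x'\|^q.$$

**B.2** There are an open ball $Y\supset\mu(X)$ and a function $K$ such that, for all $z$, $x,x'\in X$ and $y,y'\in Y$,
$$|\bar g_0(x,z,y)|+\|h(x,z)\|\le K(z),$$
$$|\bar g_0(x,z,y)-\bar g_0(x',z,y')|+\|h(x,z)-h(x',z)\|\le K(z)(\|x-x'\|+\|y-y'\|).$$
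Either $\nu=2$ and $\mathsf E_FK(\xi)^2<\infty$, or $\nu\in(1,2)$ and $\sup_{t>0}t^\nu P\{K(\xi)>t\}<\infty$.

**B.3** The gradient $\nabla_yG$ exists and is continuous on $X\times Y$. In this case we set
$$\psi_x(z)=\bar g_0(x,z,\mu(x))+\nabla_yG(x,\mu(x))^\top h(x,z).$$

Under B.2 the function $f$ is Lipschitz. Under B.1 each $p_i(\cdot,t)$ is upper semicontinuous by Fatou's lemma, so the feasible sets are compact.

Let $M=1+\max_Xf$. The set $X_F(u,\alpha)$ in (1) makes sense for all $b=(\alpha,-u)\in R^{2m}$, and we put

$$v(b)=\min\{M,\ \inf_{X_F(u,\alpha)}f\}.$$

For a closed ball $O\subset R^n$ with rational centre and radius, define $v_O$ in the same way, with the infimum over $O\cap X_F(u,\alpha)$. For $\Lambda=1,2,\dots$ let

$$w_\Lambda(b)=\inf_{c\in R^{2m}}\{v(b+c)+\Lambda\|c\|_\infty\}$$

be the Pasch–Hausdorff envelope (Rockafellar and Wets 1998). All these functions are bounded and nondecreasing in each coordinate, and $w_\Lambda\le v\le v_O$. The function $w_\Lambda$ is $\Lambda$-Lipschitz for $\|\cdot\|_\infty$.

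**Proposition 1.** (Chabrillac and Crouzeix 1987) *A real function on $R^d$ that is nondecreasing in each coordinate is Fréchet differentiable almost everywhere.*

The next lemma says that flatness at one scale passes to smaller scales.

**Lemma 1.** *Let $d\ge2$, let $w:R^d\to R$ be nondecreasing and $\Lambda$-Lipschitz for $\|\cdot\|_\infty$, and let $e$ be a coordinate vector. For almost every $b$ there is a constant $C$ with the following property. If $t,\eta\in(0,1]$ and*
$$w(b+te)-w(b)\le\eta t,$$
*then*
$$w(b'+re)-w(b')\le C\,r\,\eta^{1/(2d)}\qquad\text{for all }0<r\le\eta t,\ b'\in B(b,r).$$

**Proof.** Let $\dot w\in[0,\Lambda]$ be the partial derivative of $w$ in the direction $e$. For $a>0$, let $U_a$ be the union of all open segments parallel to $e$, of length at most $2$, along which $w$ increases by less than $a$ times the length. By continuity, $U_a$ is open.

Fix a cube $B$ of side $H$ and a line parallel to $e$. A compact subset of $U_a\cap B$ on this line is covered by finitely many of the defining segments. In a minimal subcover every point lies in at most two segments, so the integral of $\dot w$ over the compact set is at most $2a(H+4)$. Inner regularity and Fubini's theorem give $\int_{U_a\cap B}\dot w\le C_Ba$. Hence

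$$\Gamma=\sum_{k\ge0}2^{k/2}\,\dot w\,1_{U_{2^{-k}}}$$

is locally integrable. By the Lebesgue differentiation theorem, for almost every $b$ there is $C$ such that $\int_{B(b,2r)}\Gamma\le Cr^d$ for all $r\le1$. Fix such a point $b$.

Let $t,\eta,r$ be as in the statement. If $(1+5\Lambda)\eta>1$, the conclusion follows from the Lipschitz property. Otherwise choose $k\ge0$ with $2^{-k-1}<(1+5\Lambda)\eta\le2^{-k}$. For $c\in B(b,2r)$ we have

$$w(c+te)-w(c-\eta te)\le\eta t+2\Lambda\eta t+3\Lambda\eta t\le2^{-k}t.$$

The segment from $c-\eta te$ to $c+te$ contains $c$ and has length in $(t,2]$. Thus $B(b,2r)\subset U_{2^{-k}}$, and

$$\int_{B(b,2r)}\dot w\le2^{-k/2}\int_{B(b,2r)}\Gamma\le C\eta^{1/2}r^d.$$

Now let $b'\in B(b,r)$ and $\rho=r\eta^{1/(2d)}$. The segments from $b'+y$ to $b'+y+re$, with $y\perp e$ and $\|y\|_\infty\le\rho$, lie in $B(b,2r)$. Averaging over $y$ gives

$$w(b'+re)-w(b')\le2\Lambda\rho+(2\rho)^{1-d}C\eta^{1/2}r^d\le(2\Lambda+C)\rho.\qquad\square$$

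**Definition 1.** *A pair $(u,\alpha)\in R^m\times(0,1)^m$ is feasible if $X_F(u,\alpha)\neq\emptyset$. A feasible pair is regular if, at $b=(\alpha,-u)$,*

(i) *$v$, all $v_O$ and all $w_\Lambda$ are differentiable;*

(ii) *the conclusion of Lemma 1 holds for all $w_\Lambda$ and $e=e_1,\dots,e_m$.*

Only countably many functions are involved, so **almost every feasible pair is regular**.

At a regular pair, let $S$ be the solution set of (1). Near $b$ we have $v<M$, so $v$ is the optimal value there. Put

$$\lambda_i=\partial v(b)/\partial\alpha_i\ge0,\qquad I=\{i:\lambda_i>0\}.$$

Since $v$ is bounded and differentiable at $b$, we have $w_\Lambda(b)=v(b)=\varphi$ for large $\Lambda$. Fix such a $\Lambda$ and write $w=w_\Lambda$. Differentiable functions that touch from one side have the same gradient. Therefore

$$\nabla w(b)=\nabla v(b),\qquad\text{and}\qquad v_O(b)=\varphi,\ \ \nabla v_O(b)=\nabla v(b)\ \text{ if }O\cap S\ne\emptyset.\tag{3}$$

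## 3. Problem analysis

Put $a_N=N^{1-1/\nu}$. Write $\Delta_N\phi=\mathsf E_{F^N}\phi(\xi)-\mathsf E_F\phi(\xi)$ for functions, and $\Delta_NA=P_{F^N}(A)-P_F(A)$ for sets. The notation $V_N=O_P(c_N)$ means $\lim_{R\to\infty}\limsup_NP\{|V_N|>Rc_N\}=0$. Constants $C$ may depend on the data and on $(u,\alpha)$, but not on $N$, $x$, or the indices $j,k$ below.

The assumptions on the sample are these.

**A.1** $F^N$ is determined by independent observations $\xi^1,\dots,\xi^N$ with law $P_F$.

**A.2** If $\nu<2$, the finite-dimensional distributions of $\{a_N\Delta_N\psi_x\}_{x\in X}$ converge to those of a process $W$.

Assumption A.2 is void for $\nu=2$. For $\nu<2$ it holds, for instance, if $\xi$ is $\nu$-stable and $\psi_x(z)=c(x)^\top z$ plus a bounded function. Then $W(x)=c(x)^\top(\xi-\mathsf E_F\xi)$.

The objective is handled by standard methods.

**Lemma 2.** *Under A.1 and B.2, $\sup_X|f_N-f|=O_P(1/a_N)$. If B.3 also holds, the processes $x\mapsto a_N\Delta_N\psi_x$ are tight in $C(X)$, and*
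$$\sup_{x\in X}|f_N(x)-f(x)-\Delta_N\psi_x|=o_P(1/a_N).$$

The proof is in the Appendix.

For the rest of this section, assume A.1, B.1 and B.2, and fix a regular pair $(u,\alpha)$. Put

$$\varepsilon_N=a_N^{-1/2}\ge N^{-1/4},\qquad\gamma=\frac1{8m},\qquad k_N=\lceil\log_2N\rceil .$$

Choose an integer $\ell\ge2/q^2$. By B.1 and Markov's inequality,

$$\begin{gathered}|L_i(x,z)-L_i(x',z)|\le2^{-k}\quad\text{if }\|x-x'\|\le2^{-k\ell}\text{ and }K_L(z)\le2^{k/q},\\ P\{K_L(\xi)>2^{k/q}\}\le C2^{-k}.\end{gathered}\tag{4}$$

For $k\ge1$, partition $X$ into *cells of level $k$* by the half-open cubic grid of mesh $2^{-k\ell}/\sqrt n$. These partitions are nested, and level $k$ has at most $e^{Ck}$ cells. Let $Q_k(x)$ be the closure of the cell containing $x$. Define

$$A_i(x)=\{z:L_i(x,z)\le u_i\},\qquad A_i^0(x)=R^s,\qquad A_i^k(x)=\{z:\min_{x'\in Q_k(x)}L_i(x',z)\le u_i\}.$$

The sets $A_i^k(x)$ decrease in $k$ and depend only on the cell. By (4), for $k\ge1$ and $x'\in Q_k(x)$,

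$$A_i(x')\subset A_i^k(x),\qquad P_F(A_i^k(x))\le p_i(x',u_i+2^{-k})+C2^{-k}.\tag{5}$$

For $k=0$ and $x'=x$, (5) holds trivially.

The probability just above the threshold is measured by

$$D_{i,N}(x)=\max\Big\{1,\ \sup_{\delta\ge\varepsilon_N}\frac{p_i(x,u_i+\delta)-\alpha_i}{\delta}\Big\}\le N^{1/4}.$$

Finally, let

$$\sigma_{j,N}=N^{-1/2}+\sum_{k=j}^{k_N-1}\sqrt{k+1}\,\max\{2^{-k},\varepsilon_N\}^\gamma.$$

Since $\varepsilon_N$ decreases as a power of $N$,

$$\bar\sigma:=\sup_{j,N}\sigma_{j,N}<\infty,\qquad\lim_{j\to\infty}\limsup_{N\to\infty}\sigma_{j,N}=0.\tag{6}$$

**Lemma 3.** *For every $\theta>0$ there is $R_0$ such that, for all large $N$, the following holds with probability at least $1-\theta$. For all $x\in X_{F^N}(u,\alpha)$, all $i$ and all $0\le j\le k_N$,*

$$p_i(x,u_i+1/N)\ge\alpha_i-\Delta_NA_i^j(x)-R_0D_{i,N}(x)^\gamma\sigma_{j,N}N^{-1/2}.\tag{7}$$

**Proof.** There are polynomially many sets $A_i^{k_N}(x)$. By Hoeffding's inequality, with probability tending to one they all satisfy $|\Delta_NA_i^{k_N}(x)|\le\varepsilon_N$.

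For any Borel set $E$, Chernoff's bound for the lower binomial tail gives

$$P\{-\Delta_NE>(2tP_F(E)/N)^{1/2}\}\le e^{-t}.$$

Apply it with $t=R^2(k+1)/2$ to the sets $E_i^k(x)=A_i^k(x)\setminus A_i^{k+1}(x)$. For each $k$ there are at most $me^{C(k+1)}$ of them. If $R$ is large, then with probability at least $1-\theta/2$,

$$-\Delta_NE_i^k(x)\le R\big((k+1)P_F(E_i^k(x))/N\big)^{1/2}\quad\text{for all }i,k,x.$$

Suppose both events occur. Let $x\in X_{F^N}(u,\alpha)$, and omit $i$ and $x$ from the notation. Since $P_{F^N}(A^{k_N})\ge\alpha$, we have $P_F(A^{k_N})\ge\alpha-\varepsilon_N$.

For $k<k_N$ put $\delta_k=\max\{2^{-k},\varepsilon_N\}$. By (5) and the definition of $D=D_{i,N}(x)$, we have $P_F(A^k)\le\alpha+(D+C)\delta_k$. Hence $P_F(E^k)\le\min\{1,CD\delta_k\}$, and so $P_F(E^k)^{1/2}\le C(D\delta_k)^\gamma$. It follows that

$$\Delta_NA^{k_N}=\Delta_NA^j-\sum_{k=j}^{k_N-1}\Delta_NE^k\le\Delta_NA^j+CRD^\gamma N^{-1/2}\sum_{k=j}^{k_N-1}\sqrt{k+1}\,\delta_k^\gamma.$$

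By (5) again, $\alpha\le P_{F^N}(A^{k_N})\le p(x,u+1/N)+C/N+\Delta_NA^{k_N}$. The last two inequalities give (7). □

The factor $D_{i,N}(x)^\gamma$ in (7) may grow with $N$. We now show that it is compensated on the sets of nearly optimal decisions

$$T_N=\{x\in X_F(u+\varepsilon_N\mathbf 1,\alpha-\varepsilon_N\mathbf 1):f(x)\le\varphi+\varepsilon_N\}.$$

These sets are compact and decreasing. Their intersection is $S$, because $p_i(x,\cdot)$ is right continuous.

**Lemma 4.** *There is $C_1$ such that, for all $N$, $i$, $x\in T_N$, $0<r\le\varepsilon_N$ and $b'\in B(b,r)$,*

$$w(b'+re_i)-w(b')\le C_1\,r\,D_{i,N}(x)^{-2\gamma}.\tag{8}$$

*Moreover, there is $D_0$ such that $D_{i,N}\le D_0$ on $T_N$ for all $i\in I$ and all $N$, and*

$$p_i(x,u_i)=\alpha_i,\qquad p_i(x,u_i+\delta)\le\alpha_i+D_0\delta\qquad(i\in I,\ x\in S,\ \delta>0).\tag{9}$$

**Proof.** Write $D=D_{i,N}(x)$. If $D\le2(1+\Lambda)$, then (8) follows from the Lipschitz property.

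Otherwise choose $\delta\ge\varepsilon_N$ with $p_i(x,u_i+\delta)\ge\alpha_i+t$, where $t=D\delta/2$. Necessarily $t\le1$. Since $x\in T_N$, the point $x$ is feasible for the parameter $b+te_i-\delta\mathbf 1$. Therefore

$$w(b+te_i)\le v(b+te_i-\delta\mathbf 1)+\Lambda\delta\le f(x)+\Lambda\delta\le w(b)+(1+\Lambda)\delta.$$

This is the hypothesis of Lemma 1 with $d=2m$ and $\eta=2(1+\Lambda)/D$. Since $\eta t\ge\varepsilon_N$ and $1/(2d)=2\gamma$, we obtain (8).

Take $b'=b$ in (8), divide by $r$ and let $r\to0$. By (3), $\lambda_i\le C_1D^{-2\gamma}$, which bounds $D$ for $i\in I$. A point $x\in S$ belongs to every $T_N$, so the inequality in (9) holds for every $\delta>0$. Letting $\delta\to0$ and using feasibility gives the equality. □

Let
$$\hat X_N=\{x\in X_{F^N}(u,\alpha):f_N(x)\le\varphi+\varepsilon_N/2\}.$$

**Proposition 2.** *For every $\theta>0$ there is $R$ with the following property. For each fixed $j\ge0$ and $\kappa>0$, and all large $N$, with probability at least $1-\theta$ we have $\hat X_N\subset T_N$ and*

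$$f(x)\ge\varphi-\sum_{i\in I}\lambda_i\Delta_NA_i^j(x)-(R\sigma_{j,N}+\kappa)N^{-1/2}\qquad\text{for all }x\in\hat X_N.\tag{10}$$

**Proof.** Take $R_0$ from Lemma 3 for $\theta/2$. By Lemma 2, $\sup_X|f_N-f|\le\varepsilon_N/2$ with probability tending to one. There are finitely many sets $A_i^j(x)$, so $\max_{i,x}|\Delta_NA_i^j(x)|=O_P(N^{-1/2})$. Hence there is $R_1=R_1(j,\theta)$ such that, for large $N$ and with probability at least $1-\theta$, the bound (7) and the bound on $f_N-f$ hold together with

$$\max_{i,x}|\Delta_NA_i^j(x)|+R_0D_0^\gamma\bar\sigma N^{-1/2}\le R_1N^{-1/2}.$$

We work on this event.

Let $x\in\hat X_N$. Put $R_2=R_0\bar\sigma$ and $r_i=R_2D_{i,N}(x)^\gamma N^{-1/2}$. Then $r_i\le R_2N^{1/32-1/2}\le\varepsilon_N$ for large $N$. Inequality (7) at level $0$ gives $p_i(x,u_i+1/N)\ge\alpha_i-r_i$. Thus $x\in T_N$, and Lemma 4 applies to $x$.

Define

$$\tau_i=\Delta_NA_i^j(x)+R_0D_0^\gamma\sigma_{j,N}N^{-1/2}\quad(i\in I),\qquad\tau_i=r_i\quad(i\notin I).$$

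By (7), $x\in X_F(u+N^{-1}\mathbf 1,\alpha-\tau)$. Consequently,

$$f(x)\ge w\Big(b-\sum_{i=1}^m\tau_ie_i\Big)-\Lambda/N.\tag{11}$$

Choose $H\ge R_1$ with $mC_1R_2^2/H\le\kappa/2$, and let $J=\{i:\tau_i>HN^{-1/2}\}$. Then $J\cap I=\emptyset$, and $D_{i,N}(x)^\gamma>H/R_2$ for $i\in J$.

The point $b^0=b-\sum_{i\notin J}\tau_ie_i$ lies in $B(b,HN^{-1/2})$. By (3),

$$w(b^0)=\varphi-\sum_{i\in I}\lambda_i\tau_i+o(N^{-1/2}),$$

uniformly in $x$ and in the sample.

Starting from $b^0$, subtract the vectors $r_ie_i$, $i\in J$, one at a time in increasing order of $r_i$. The point reached after subtracting $r_ie_i$ lies in $B(b,r_i)$. By (8), this step lowers $w$ by at most

$$C_1r_iD_{i,N}(x)^{-2\gamma}=C_1R_2D_{i,N}(x)^{-\gamma}N^{-1/2}\le C_1R_2^2H^{-1}N^{-1/2}.$$

The total decrease is at most $\kappa N^{-1/2}/2$. Together with (11), this proves (10) with $R=R_0D_0^\gamma\sum_i\lambda_i$, which does not depend on $j$ or $\kappa$. □

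## 4. Main results

**Theorem 1.** *Let A.1, B.1 and B.2 hold. At every regular pair $(u,\alpha)$, and hence at almost every feasible pair,*

$$\varphi_N-\varphi=O_P\big(N^{-(1-1/\nu)}\big).$$

*In particular, the order is $N^{-1/2}$ when $\mathsf E_FK(\xi)^2<\infty$.*

**Proof.** Fix $R>0$. Since $v$ is differentiable at $b$, for large $N$ there is a deterministic point $x_N\in X_F(u,\alpha+RN^{-1/2}\mathbf 1)$ with $f(x_N)\le\varphi+CRN^{-1/2}$. By Chebyshev's inequality, $x_N\in X_{F^N}(u,\alpha)$ with probability at least $1-m/(4R^2)$. Lemma 2 then gives $\varphi_N\le\varphi+O_P(1/a_N)$.

Since $1/a_N=\varepsilon_N^2$, it follows that

$$P\{\varphi_N=\inf_{\hat X_N}f_N\}\to1.\tag{12}$$

The lower bound now follows from Lemma 2 and Proposition 2 with $j=0$, because $\Delta_NA_i^0(x)=0$. □

To describe the limit, put

$$\chi_x(z)=\psi_x(z)-\sum_{i=1}^m\lambda_i1\{L_i(x,z)\le u_i\},\qquad x\in S.$$

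For $\nu=2$, let $Z$ be the centred Gaussian process on $S$ with covariance $\operatorname{cov}(\chi_x(\xi),\chi_{x'}(\xi))$. For $\nu<2$, let $Z$ be the restriction of $W$ to $S$.

**Theorem 2.** *Let A.1, A.2 and B.1–B.3 hold. At every regular pair, and hence at almost every feasible pair, $Z$ has a version with continuous paths, and*

$$N^{1-1/\nu}(\varphi_N-\varphi)\longrightarrow\min_{x\in S}Z(x)\quad\text{in distribution}.$$

*If $\nu=2$ and $S=\{x^*\}$, the limit is normal with mean zero and variance $\operatorname{var}\chi_{x^*}(\xi)$.*

**Proof.** Put $Z_N(x)=a_N\Delta_N\chi_x$. The finite-dimensional distributions of $Z_N$ converge to those of $Z$. For $\nu=2$ this is the central limit theorem. For $\nu<2$ it follows from A.2, since $a_NN^{-1/2}\to0$.

*Step 1: continuity.* By the tightness in Lemma 2, the limit of $a_N\Delta_N\psi_x$ has a continuous version. This settles the case $\nu<2$. For $i\in I$ and $x,x'\in S$ with $\|x-x'\|\le2^{-k\ell}$, relations (4) and (9) give

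$$P_F(A_i(x)\triangle A_i(x'))\le C2^{-k}.$$

For $\nu=2$, the Gaussian processes arising from the indicators therefore have Hölder increments in $L^2$ on a compact subset of $R^n$. So they too have continuous versions.

*Step 2: upper bound.* We show that, for each fixed $x\in S$,

$$a_N(\varphi_N-\varphi)\le Z_N(x)+o_P(1).\tag{13}$$

Let $t\in R^m$. For a rational ball $O\ni x$, (3) gives

$$v_O(\alpha+tN^{-1/2},-u)=\varphi+\lambda^\top t\,N^{-1/2}+o(N^{-1/2}).$$

For large $N$ this value is below $M$, so it is attained. Letting $O$ shrink to $x$ slowly enough, we obtain deterministic points $x_N^t\to x$ with

$$p_i(x_N^t,u_i)\ge\alpha_i+t_iN^{-1/2}\ \text{ for all }i,\qquad f(x_N^t)=\varphi+\lambda^\top t\,N^{-1/2}+o(N^{-1/2}).$$

Let $i\in I$. Continuity of $L_i(\cdot,z)$ gives $P_F(A_i(x_N^t)\setminus A_i(x))\to0$. By (9), $\liminf_N P_F(A_i(x_N^t))\ge\alpha_i=P_F(A_i(x))$. Hence $P_F(A_i(x_N^t)\triangle A_i(x))\to0$. Writing $\zeta_{i,N}=\sqrt N\Delta_NA_i(x)$, we get from Chebyshev's inequality

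$$\sqrt N\big(P_{F^N}(A_i(x_N^t))-\alpha_i\big)\ge t_i+\zeta_{i,N}+o_P(1),\qquad i\in I.\tag{14}$$

Fix $\theta>0$. The variables $\zeta_{i,N}$ are tight. So there is a finite grid $\mathcal T\subset R^I$ such that, with probability at least $1-\theta$, some $t\in\mathcal T$ satisfies

$$\theta\le t_i+\zeta_{i,N}\le2\theta\quad\text{for all }i\in I.$$

Complete each grid point by setting $t_i=R$ for $i\notin I$, where $m|\mathcal T|/(4R^2)\le\theta$. By Chebyshev's inequality, with probability at least $1-\theta$ all the points $x_N^t$, $t\in\mathcal T$, satisfy the empirical constraints with $i\notin I$.

By (14), with probability at least $1-2\theta-o(1)$ the point $x_N^t$ for the selected $t$ is empirically feasible. On this event, Lemma 2 gives

$$a_N(\varphi_N-\varphi)\le a_N\Delta_N\psi_x+a_NN^{-1/2}\lambda^\top t+o_P(1)\le Z_N(x)+2\theta\sum_i\lambda_i+o_P(1).$$

As $\theta$ is arbitrary, (13) follows.

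*Step 3: lower bound.* Fix $j\ge1$. For each cell of level $j$ whose closure meets $S$, choose a point of $S$ in that closure. Let $S_j$ be the finite set of chosen points. It is $2^{-j\ell}$-dense in $S$.

The compact sets $T_N$ decrease to $S$. So for large $N$, the cell of every $x\in T_N$ has a chosen point, which we denote by $x'$. By (5) and (9), for $i\in I$,

$$A_i(x')\subset A_i^j(x),\qquad P_F(A_i^j(x)\setminus A_i(x'))\le C2^{-j}.$$

There are at most $me^{Cj}$ such differences. The central limit theorem and the Gaussian tail bound give

$$\limsup_NP\Big\{\max_{i\in I,\ x\in T_N}\sqrt N\,|\Delta_NA_i^j(x)-\Delta_NA_i(x')|>2^{-j/4}\Big\}\le2me^{Cj}\exp(-2^{j/2}/C).$$

The right-hand side tends to $0$ as $j\to\infty$.

Fix $\theta>0$ and apply Proposition 2 with $\kappa=2^{-j/4}$. Together with Lemma 2, it shows that for $j$ large and then $N$ large, with probability at least $1-2\theta$, every $x\in\hat X_N$ satisfies

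$$a_N(f_N(x)-\varphi)\ge Z_N(x')-a_N|\Delta_N\psi_x-\Delta_N\psi_{x'}|-R\sigma_{j,N}-C2^{-j/4}-o_P(1).$$

Here $R$ does not depend on $j$, and the $o_P(1)$ term is uniform in $x$. The second term on the right is controlled by the tightness in Lemma 2, since $\|x-x'\|\le2^{-j\ell}$. The third is controlled by (6).

Using (12), and applying (13) to each point of $S_j$, we conclude that for every $\delta>0$,

$$\lim_{j\to\infty}\limsup_{N\to\infty}P\Big\{\big|a_N(\varphi_N-\varphi)-\min_{S_j}Z_N\big|>\delta\Big\}=0.$$

For fixed $j$, $\min_{S_j}Z_N\to\min_{S_j}Z$ in distribution. By Step 1, $\min_{S_j}Z\to\min_SZ$ almost surely. The standard approximation theorem for weak convergence (Billingsley 1999, Theorem 3.2) completes the proof. □

**Remark 2.** The rate in Theorem 1 is exact whenever the limit in Theorem 2 is not identically zero. Both theorems allow the loss of example (iii). They also allow nonconvex and mixed-integer sets $X$, and distributions with atoms. For the mean–variance objective, B.2 and B.3 hold with $\nu=2$ as soon as $\mathsf E_F\|\xi\|^4<\infty$, so the support need not be bounded.

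We next fix the thresholds $u$ and study the exceptional levels $\alpha$. In place of B.1 we assume

**A.3** $\max_i\sup_{x\in X}|\Delta_NA_i(x)|=O_P(N^{-1/2})$.

For separable losses, A.3 always holds by the Dvoretzky–Kiefer–Wolfowitz inequality. We write $v(\alpha)$ for $v(\alpha,-u)$ and put

$$\omega_\alpha(t)=v(\alpha+t\mathbf 1)-v(\alpha-t\mathbf 1).$$

Let $\mathcal H^a$ denote $a$-dimensional Hausdorff measure.

**Theorem 3.** *Let A.1, A.3 and B.2 hold, and let $0<\beta\le1-1/\nu$. Consider levels $\alpha$ for which $(u,\alpha)$ is feasible.*

(i) *If $\omega_\alpha(t)=O(t^{2\beta})$ as $t\downarrow0$, then $\varphi_N-\varphi=O_P(N^{-\beta})$.*

(ii) *The condition in (i) holds for all $\alpha$ outside a set of zero $\mathcal H^{m-1+2\beta}$ measure.*

(iii) *If the losses are separable, the marginals $F_i$ are continuous, and $P\{\xi_i\ge k_{F_i}(\alpha_i)\text{ for all }i\}>0$, then the condition in (i) is also necessary.*

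**Proof.** (i) Let $\delta_N$ be the quantity in A.3. Then

$$X_F(u,\alpha+\delta_N\mathbf 1)\subset X_{F^N}(u,\alpha)\subset X_F(u,\alpha-\delta_N\mathbf 1).$$

If $\omega_\alpha(\delta_N)<1$, then $v(\alpha+\delta_N\mathbf 1)<M$, so the first set is nonempty. In that case

$$|\varphi_N-\varphi|\le\sup_X|f_N-f|+\omega_\alpha(\delta_N).$$

Now apply Lemma 2 and A.3.

(ii) Let $E$ be the set of $\alpha\in(0,1)^m$ with $\limsup_{t\downarrow0}t^{-2\beta}\omega_\alpha(t)=\infty$. Fix $H>0$ and $\delta\in(0,1)$. For each $\alpha\in E$ choose $t<\delta$ with $\omega_\alpha(t)\ge Ht^{2\beta}$. The $5r$ covering theorem (Mattila 1995, Theorem 2.1) selects disjoint cubes $B(\alpha^l,3t_l)$ such that the cubes $B(\alpha^l,15t_l)$ cover $E$.

For $y\in R^{m-1}\times\{0\}$ with $\|y\|_\infty\le t_l$, consider the segment with endpoints $\alpha^l+y\pm2t_l\mathbf 1$. It lies in $B(\alpha^l,3t_l)$. By monotonicity, $v$ increases along it by at least $Ht_l^{2\beta}$.

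On a whole line parallel to $\mathbf 1$, the increase of $v$ is at most $M-\min_Xf$. The lines carrying our segments meet the hyperplane $\{\alpha_m=0\}$ in $[-2,2]^{m-1}\times\{0\}$. Integrating over these lines gives

$$H\sum_l(2t_l)^{m-1}t_l^{2\beta}\le4^{m-1}(M-\min_Xf).$$

Letting $\delta\to0$ and then $H\to\infty$ shows that $\mathcal H^{m-1+2\beta}(E)=0$.

(iii) The variables $U_i=1-F_i(\xi_i)$ are uniform. Almost surely, for all $x$, the inequality $L_i(x,\xi)\le u_i$ is equivalent to $U_i\le p_i(x,u_i)$. Hence

$$X_{F^N}(u,\alpha)=X_F(u,\hat\alpha),$$

where $\hat\alpha_i$ is the $\lceil N\alpha_i\rceil$-th smallest observation of $U_i$.

By the linear expansion of sample quantiles (van der Vaart 1998, Corollary 21.5), $\sqrt N(\hat\alpha-\alpha)$ is asymptotically normal $N(0,\Sigma)$. Here $\Sigma$ is the covariance matrix of the vector $(1\{U_i\le\alpha_i\})_i$. This vector equals $\mathbf 1$ with positive probability, so the range of $\Sigma$ contains the strictly positive vector $\mathbf 1-\alpha$. Therefore the events

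$$\{\hat\alpha\ge\alpha+N^{-1/2}\mathbf 1\}\qquad\text{and}\qquad\{\hat\alpha\le\alpha-N^{-1/2}\mathbf 1\}$$

both have probability bounded away from zero for large $N$. On them we have, respectively,

$$\varphi_N\ge v(\alpha+N^{-1/2}\mathbf 1)-\sup_X|f_N-f|,\qquad\varphi_N\le v(\alpha-N^{-1/2}\mathbf 1)+\sup_X|f_N-f|.$$

If $\varphi_N-\varphi=O_P(N^{-\beta})$, Lemma 2 forces $\omega_\alpha(N^{-1/2})=O(N^{-\beta})$. Since $\omega_\alpha$ is monotone, $\omega_\alpha(t)=O(t^{2\beta})$. □

We now return to the setting of Kaňková (2013, Theorem 4). Her density and feasibility conditions are read as holding on a full neighbourhood of the quantiles, which is how her proof uses them.

**Corollary 1.** *Let A.1 hold, let $X$ be convex and compact, and let $\bar g_0$ and $h$ be Lipschitz in all arguments. Let the losses be separable with convex continuous $g_i$. Suppose that, for some $\vartheta,c>0$,*

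(i) *each $F_i$ has a density that is at least $\vartheta$ near $k_{F_i}(\alpha_i)$;*

(ii) *some $\bar x\in X$ satisfies $g_i(\bar x)-u_i\le k_{F_i}(\alpha_i)-c$ for all $i$.*

*If $\mathsf E_F\|\xi\|^2<\infty$, then $\varphi_N-\varphi=O_P(N^{-1/2})$. If $\sup_{t>0}t^\nu P\{\|\xi\|>t\}<\infty$ for some $\nu\in(1,2)$, then $\varphi_N-\varphi=O_P(N^{-(1-1/\nu)})$.*

**Proof.** Assumption B.2 holds with $K(z)=C(1+\|z\|)$. For small $t$ we have $|k_{F_i}(\alpha_i\pm t)-k_{F_i}(\alpha_i)|\le t/\vartheta$.

Let $x\in X_F(u,\alpha-t\mathbf 1)$ and $\tau=2t/(c\vartheta)$. By convexity, the point $x'=(1-\tau)x+\tau\bar x$ satisfies

$$g_i(x')-u_i\le k_{F_i}(\alpha_i)-t/\vartheta.$$

So $x'\in X_F(u,\alpha+t\mathbf 1)$. Since $f$ is Lipschitz, $\omega_\alpha(t)=O(t)$, and Theorem 3(i) applies with $\beta=1-1/\nu$. □

Exceptional levels do occur, even in a one-dimensional linear problem.

**Theorem 4.** *Let $0<\beta\le1/2$, and let $E\subset(0,1)$ satisfy $\mathcal H^{2\beta}(E)=0$. There are a compact interval $X$ and a bounded random variable $\xi$ with a bounded density such that, for the problem*

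$$\min\{x\in X:VaR_\alpha(1-x-\xi)\le u\}$$

*and an independent sample, the relation $\varphi_N-\varphi=O_P(N^{-\beta})$ fails for every $u\in(0,2)$ and every $\alpha\in E$.*

**Proof.** We adapt the classical construction of a monotone function with infinite derivative on a null set. Choose intervals $J_k$ of lengths $l_k>0$ such that $\sum_kl_k^{2\beta}<\infty$ and every point of $E$ lies in infinitely many of them. Choose positive $c_k\to\infty$ with $\sum_kc_kl_k^{2\beta}<\infty$. Let $J_k'$ be the interval concentric with $J_k$ of length $3l_k$, and set

$$V(a)=a+\sum_kc_kl_k^{2\beta-1}\,|J_k'\cap[0,a]|,\qquad0\le a\le1.$$

The function $V$ is continuous and increasing, and its inverse is $1$-Lipschitz. So for $U$ uniform on $[0,1]$, the variable $\xi=-V(U)$ is bounded and has density at most $1$.

Take $X=[-1,V(1)+1]$. Then $\varphi=V(\alpha)+1-u$ and $\varphi_N=V(\hat\alpha)+1-u$, where $\hat\alpha$ is the $\lceil N\alpha\rceil$-th smallest observation of $U$.

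Let $\alpha\in E$. Let $k\to\infty$ through the indices with $\alpha\in J_k$, and put $N=\lceil l_k^{-2}\rceil$. Since $\sqrt N\,l_k\to1$, the probability of $\{\hat\alpha\ge\alpha+l_k\}$ has a positive limit. On this event,

$$N^\beta(\varphi_N-\varphi)\ge N^\beta c_kl_k^{2\beta}\ge c_k\to\infty.\qquad\square$$

**Remark 3.** Taking $\beta=1/2$ shows that the words "almost every" cannot be removed from Theorems 1 and 2. For $m=1$ and $\nu=2$, Theorems 3(ii) and 4 match exactly: a set of levels can be exceptional for the rate $N^{-\beta}$ if and only if it is $\mathcal H^{2\beta}$-null.

For $m>1$, add $m-1$ redundant constraints and choose an $\mathcal H^{2\beta}$-null set $E$ of dimension $2\beta$. The exceptional set then contains $E\times(0,1)^{m-1}$, which has dimension $m-1+2\beta$. So the exponent in Theorem 3(ii) is sharp for every $m$.

## 5. Conclusion

For independent samples, a compact decision set, Hölder losses and a Lipschitz composite objective, VaR constraints cause no loss in the rate of the empirical optimal value at almost every feasible $(u,\alpha)$. Under B.3 and A.2 the error also has a limit law. The constraints contribute to it only when $\nu=2$, through the derivatives of the optimal value with respect to the levels. Under the hypotheses of Kaňková's Theorem 4, the exponent improves from below $1/2-1/r$ to $1/2$, and a second moment suffices.

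The results are asymptotic, and their constants depend on $(u,\alpha)$. Objectives that are only continuous in $x$, which are allowed in Theorems 2 and 5 of Kaňková (2013), are not covered. We have also not studied dependent samples or rates for optimal solutions.

## Appendix

**Proof of Lemma 2.** We use the bracketing inequality of van der Vaart (1998, Corollary 19.35). For a class $\mathcal F$ with envelope $\Phi$, it states that

$$\mathsf E\sup_{\phi\in\mathcal F}|\Delta_N\phi|\le CN^{-1/2}\int_0^{\|\Phi\|_2}\sqrt{1+\log N_{[\,]}(\epsilon,\mathcal F,L^2(P_F))}\,d\epsilon,$$

where $N_{[\,]}$ is the bracketing number.

Let $\phi_\theta$ be either $\bar g_0(x,\cdot,y)$ with $\theta=(x,y)\in X\times Y$, or a coordinate of $h(x,\cdot)$ with $\theta=x$. Put $\tau=N^{1/\nu}$ if $\nu<2$, and $\tau=\infty$ if $\nu=2$. Let $K_\tau=K1\{K\le\tau\}$. Integrating the tail bound in B.2 gives

$$N^{-1/2}\|K_\tau\|_2\le C/a_N,\qquad\mathsf E_FK1\{K>\tau\}\le C/a_N.$$

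The functions $\phi_\theta1\{K\le\tau\}$ are $CK_\tau$-Lipschitz in a bounded finite-dimensional parameter. They, and their pairwise differences, are therefore covered by at most $(C/\epsilon)^C$ brackets of size $\epsilon\|K_\tau\|_2$, for $\epsilon\le1$. The differences with $\|\theta-\theta'\|\le\delta$ have envelope $C\delta K_\tau$.

Apply the bracketing inequality on $\{K\le\tau\}$, and bound the part on $\{K>\tau\}$ by its envelope. For $\delta\le1$ this gives

$$\mathsf E\sup_\theta|\Delta_N\phi_\theta|\le\frac C{a_N},\qquad\mathsf E\sup_{\|\theta-\theta'\|\le\delta}|\Delta_N(\phi_\theta-\phi_{\theta'})|\le\frac{C\sqrt\delta}{a_N}.\tag{15}$$

Let $\mu_N(x)=\mathsf E_{F^N}h(x,\xi)$. By (15), $\sup_X\|\mu_N-\mu\|=O_P(1/a_N)$. Since $\mu(X)$ is a compact subset of the open set $Y$, we have $\mu_N(X)\subset Y$ with probability tending to one. On this event,

$$f_N(x)-f(x)=\Delta_N\bar g_0(x,\cdot,\mu_N(x))+\big[G(x,\mu_N(x))-G(x,\mu(x))\big].$$

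Both terms are $O_P(1/a_N)$ uniformly in $x$, by (15) and the Lipschitz property of $G$. This proves the first assertion.

By the second bound in (15), the first term equals $\Delta_N\bar g_0(x,\cdot,\mu(x))+o_P(1/a_N)$, uniformly in $x$. Under B.3, $\nabla_yG$ is uniformly continuous on a compact neighbourhood of the graph of $\mu$ in $X\times Y$. So the second term equals

$$\nabla_yG(x,\mu(x))^\top\Delta_Nh(x,\cdot)+o_P(1/a_N),$$

again uniformly in $x$. Adding the two terms gives the stated expansion. Tightness in $C(X)$ follows from (15), because $\mu$ and $x\mapsto\nabla_yG(x,\mu(x))$ are continuous on the compact set $X$. □
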